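# Asymptotically Tight Thresholds for Simultaneously Efficient Allocation of Indivisible Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ agents value indivisible goods additively in each of $\ell$ dimensions. Kawase, Roy, and Sanpui showed that a $1/\ell$ fraction of the optimal welfare can be secured in all dimensions at once, up to one good for utilitarian welfare and up to $\ell$ goods for egalitarian welfare. We improve both the additive loss and the ratio. First, one good suffices for egalitarian welfare as well. This is the smallest possible loss when $n,\ell\ge2$, and the ratio $1/\ell$ is optimal when $n\ge\ell$. Second, for $2\le n\le\ell$ and a loss of $c\ge1$ goods, we give an explicit formula for the optimal ratio under either welfare notion. The formula is always correct within an absolute constant factor, and within a factor $1+o(1)$ as $c+\ln(\ell/n)\to\infty$. For one good and $\ell/n\to\infty$, the optimal ratio is $(1+o(1))\ln\frac{n}{n-1}/\ln\frac{\ell}{n}$. Thus, for a fixed number of agents, it decays only logarithmically in $\ell$. The guarantee for $2\le n\le\ell$ is met for both welfare notions by a single allocation, computable in expected polynomial time. All impossibility results use binary valuations.

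## 1 Introduction

An allocation is often judged by several criteria, and the best allocation for one criterion may be worthless for another. Kawase, Roy, and Sanpui [7] formalized this conflict in the *multidimensional efficient allocation* (MDEA) model, where each of $n$ agents has an additive valuation in each of $\ell$ dimensions. They asked what fraction $\alpha$ of the optimal welfare one allocation can deliver in every dimension, if a loss of $c$ goods is tolerated. Such an allocation is called $\alpha$-sUmax $c$ for utilitarian welfare and $\alpha$-sEmax $c$ for egalitarian welfare.

Their central result is that $(1/\ell)$-sUmax $1$ and $(1/\ell)$-sEmax $\ell$ allocations always exist, and that $1/\ell$ cannot be increased in general. Two questions remain. Must the egalitarian loss grow with $\ell$? And since their hard instances have $n=\ell$, what is achievable when there are more criteria than agents? Two small instances limit the possible answers.

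**Example 1 (Some loss is necessary).** Take two agents, two dimensions, and items $g,p_1,p_2$. In dimension $k$, agent $k$ values only $g$, and the other agent $i$ values only $p_i$. All nonzero values are $1$. The optimal egalitarian welfare is $1$ in both dimensions, but an agent who misses $g$ has value $0$ in one of them. So no $\alpha>0$ is achievable with $c=0$.

**Example 2 (A logarithmic barrier for two agents).** This instance is used for another purpose in [7, Section 3.1]. Take two agents, $s$ items, and one dimension for each of the $\ell=2^s$ allocations. In the dimension of an allocation, each agent has value $1$ for the items that this allocation gives her, and $0$ for the rest. Every dimension has optimal utilitarian welfare $s$. Every allocation has welfare $0$ in the dimension of the opposite allocation. So $\alpha$-sUmax $1$ requires $\alpha\le1/\log_2\ell$.

We show that these examples indicate the truth. One good is always enough for the ratio $1/\ell$, and two agents can be guaranteed the ratio $(1-o(1))/\log_2\ell$.

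### 1.1 Our Results

Let $\alpha_U(n,\ell,c)$ and $\alpha_E(n,\ell,c)$ be the optimal worst-case ratios for utilitarian and egalitarian welfare. We call them *thresholds*.

For the *additive loss*, we prove that a $(1/\ell)$-sEmax $1$ allocation always exists and can be found in deterministic polynomial time (Theorem 6). This replaces the $\ell$ goods of [7] by one. Consequently, both thresholds equal $1/\ell$ for all $n\ge\ell$ and $c\ge1$ (Corollary 8).

For the *ratio*, we treat the remaining range $2\le n\le\ell$, for every $c\ge1$. Put $\Lambda=\ln(\ell/n)$ and $R=c+\Lambda+2$. Our main result (Theorem 9) is that each of the two thresholds equals
$$
\frac{c}{\Lambda}\,\ln\!\left(\frac{n}{n-1+e^{-\Lambda/c}}\right)\cdot\exp\!\left(\pm O\!\left(\frac{\ln R}{R}\right)\right).
$$
The implied constant is absolute, and the expression before the exponential is read as $1/n$ when $\Lambda=0$. In particular, both thresholds have order $c/(n(c+\ln(\ell/n)))$ throughout this range. The leading constant is determined whenever $R\to\infty$, uniformly in $n$. For bounded $R$, the theorem determines the thresholds only up to a constant factor.

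The positive part of Theorem 9 holds for one allocation under both welfare notions, and a randomized algorithm finds it in expected polynomial time. The negative part holds for binary valuations. Appendix A compares these results with those of [7].

### 1.2 Related Work

The closest work is [7]. Its utilitarian guarantee comes from a round robin over the dimensions. It parallels proportionality up to one issue in the public decision model of Conitzer, Freeman, and Shah [3], with dimensions in the role of voters. Its egalitarian guarantee comes from the iterative rounding of Gölz and Yaghoubizade [6]. We instead round twice by matchings, using the slot construction of Shmoys and Tardos [13]. In one dimension, rounding a fractional max-min allocation with a loss of one item is due to Bezáková and Dani [1].

Results on fair division among groups also apply, because an agent can be viewed as a group with one member per dimension. Manurangsi and Suksompong [10] showed that $n$ groups of size $\ell$ can be guaranteed their 1-out-of-$p$ maximin shares for $p=O(n\log(\ell+1))$, and that this order is optimal. By bag filling, their theorem gives an $\Omega(1/(n\log(\ell+1)))$-sEmax $1$ allocation. We show that the correct logarithm for welfare is that of $\ell/n$. We also obtain the leading constant and the dependence on $c$, and we cover utilitarian welfare. Our impossibility proof follows the pattern of their covering-design argument: some bundle is small, and every small bundle is poor for some valuation.

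Discrepancy methods give proportionality up to $O(\sqrt\ell)$ goods for groups of size $\ell$ [8, 9]; see [12] for unequal group sizes. This yields $(1/n)$-sEmax $c$ allocations for some $c=O(\sqrt\ell)$. Theorem 9 applies to every $c\ge1$.

Our existence proof uses the Lovász local lemma [4] in the algorithmic form of Moser and Tardos [11]. Applying the local lemma repeatedly to halve an instance is an established technique, used for example by Feige [5] for max-min allocation and by Bollobás, Pritchard, Rothvoß, and Scott [2] for cover decomposition. We apply it to all prefixes of a family of ordered lists. The relation between ratio and loss in our formula is the classical Cramér–Lundberg relation for the ruin probability of a random walk.

## 2 Preliminaries

We use the model of [7]. There are agents $N=[n]$, a set $M$ of $m$ items, and dimensions $L=[\ell]$. Agent $i$ has value $v_i(g)_k\ge0$ for item $g$ in dimension $k$, and $v_i(S)_k=\sum_{g\in S}v_i(g)_k$. An instance is *binary* if all item values are $0$ or $1$. In algorithmic statements, values are rational. An allocation $\mathbf A=(A_1,\dots,A_n)$ is a partition of $M$. Write
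$$
\mathrm{Umax}_k=\max_{\mathbf A}\sum_{i\in N}v_i(A_i)_k,\qquad
\mathrm{Emax}_k=\max_{\mathbf A}\min_{i\in N}v_i(A_i)_k .
$$
Let $u_k(g)=\max_i v_i(g)_k$, extended additively to sets, so that $\mathrm{Umax}_k=u_k(M)$. Let $D_k(\mathbf A)$ be the set of items $g$ whose owner $i$ has $v_i(g)_k<u_k(g)$.

- $\mathbf A$ is **$\alpha$-sUmax $c$** if, for every $k$, some $B\subseteq D_k(\mathbf A)$ with $|B|\le c$ satisfies $\sum_i v_i(A_i)_k+u_k(B)\ge\alpha\,\mathrm{Umax}_k$.
- $\mathbf A$ is **$\alpha$-sEmax $c$** if, for every $i$ and $k$, some $B\subseteq M\setminus A_i$ with $|B|\le c$ satisfies $v_i(A_i)_k+u_k(B)\ge\alpha\,\mathrm{Emax}_k$.

The threshold $\alpha_U(n,\ell,c)$ is the supremum of all $\alpha$ such that every instance with $n$ agents and $\ell$ dimensions has an $\alpha$-sUmax $c$ allocation. The threshold $\alpha_E(n,\ell,c)$ is defined likewise. Constants in $O$, $\Omega$, and $\Theta$ are absolute.

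For $0<p<1$, an integer $b\ge2$, and $\lambda>0$, define
$$
\psi_p(\lambda)=-\ln(1-p+pe^{-\lambda}),\qquad
F_b(\lambda)=\frac{\psi_{1/b}(\lambda)}{\lambda},\qquad
h(\lambda)=\frac{1-e^{-\lambda}}{\lambda}.
$$
By continuity, set $F_b(0)=1/b$ and $h(0)=1$. We need two elementary estimates. Proofs not given in the main text are in Appendix B.

**Lemma 3.** *Let $b\ge2$ and $0\le\lambda\le\lambda'$. Then:*

*(a) $F_b(\lambda)\ge F_b(\lambda')\ge F_b(\lambda)\exp\!\big(-\frac{2(\lambda'-\lambda)}{1+\lambda}\big)$.*

*(b) $\frac{h(\lambda)}{b}\le F_b(\lambda)\le\frac{h(\lambda)}{b-1}$ and $\frac1{1+\lambda}\le h(\lambda)\le\frac2{1+\lambda}$.*

## 3 Efficiency up to One Good

In this section, we reduce both welfare notions to one counting problem and solve its simplest case by a matching.

### 3.1 From Valuations to Lists

A *ticket* is an object labeled by an item $g$ and an agent $i$. Different tickets may have the same label. An allocation *honors* the ticket if $g\in A_i$. A *list* is a sequence of tickets with pairwise distinct items, and a *list system* is a finite family of lists. Its *load* is the largest number of lists in which a single item occurs.

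A set of tickets is *$(\beta,\kappa)$-dense* if, for every list and every $j$ from $0$ to the length of that list, it contains at least $\beta j-\kappa$ of the first $j$ tickets. An allocation is $(\beta,\kappa)$-dense if the set of tickets it honors is. Note that $(\alpha,c-\alpha)$-density is preserved when $\alpha$ decreases or $c$ increases.

**Lemma 4.** *From any MDEA instance one can construct, in polynomial time, list systems $\mathcal L_U$ and $\mathcal L_E$, each of load at most $\ell$, with the following property. For $0\le\alpha\le1$ and an integer $c\ge1$, an allocation that is $(\alpha,c-\alpha)$-dense for $\mathcal L_U$ is $\alpha$-sUmax $c$. An allocation that is $(\alpha,c-\alpha)$-dense for $\mathcal L_E$ is $\alpha$-sEmax $c$.*

The system $\mathcal L_E$ has one list for each agent and dimension. Its load is nevertheless at most $\ell$, because we first round each dimension separately, which makes the $n$ lists of that dimension disjoint.

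### 3.2 Approximate sEmax

**Lemma 5.** *For an integer $d\ge1$, every list system of load at most $d$ has a $(1/d,\,1-1/d)$-dense allocation, computable in deterministic polynomial time.*

The proof cuts each list into blocks of length $d$ and matches the blocks to distinct items. Applying Lemma 5 to $\mathcal L_E$ with $d=\ell$, and then Lemma 4, gives our first result.

**Theorem 6.** *Every MDEA instance has a $(1/\ell)$-sEmax $1$ allocation, computable in deterministic polynomial time.*

Although we round twice, the two losses add up to one good. The first rounding costs $1/\ell$ of a good after scaling by the ratio, and the second costs $1-1/\ell$.

In the other direction, all our hard instances come from the following lemma.

**Lemma 7.** *Let $G$ be a set of items. Consider at most $\ell$ pairs $(i_k,S_k)$ with $i_k\in N$, $S_k\subseteq G$, and $|S_k|=\sigma\ge1$. Suppose that every allocation of $G$ has $|A_{i_k}\cap S_k|\le r$ for some $k$. Then, for every integer $c\ge0$ and every $\alpha>(r+c)/\sigma$, there is a binary instance with no $\alpha$-sUmax $c$ allocation, and a binary instance with no $\alpha$-sEmax $c$ allocation. Both have $n$ agents and $\ell$ dimensions.*

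**Corollary 8.** *For $c\ge1$, both thresholds lie between $1/\ell$ and $1/\min\{n,\ell\}$, and the upper bound holds for binary valuations. In particular, both equal $1/\ell$ when $n\ge\ell$. For $c=0$ and $n,\ell\ge2$, both thresholds are $0$.*

## 4 Efficiency with More Dimensions than Agents

In this section, $2\le n\le\ell$ and $c\ge1$ are integers, and
$$
\Lambda=\ln(\ell/n),\qquad R=c+\Lambda+2\ge3 .
$$

**Theorem 9.** *There is an absolute constant $C$ such that the following hold for all $2\le n\le\ell$ and $c\ge1$.*

*(i) Let $\alpha=R^{-C/R}F_n(\Lambda/c)$. Every instance with $n$ agents and $\ell$ dimensions has an allocation that is both $\alpha$-sUmax $c$ and $\alpha$-sEmax $c$. A randomized algorithm finds one in expected polynomial time.*

*(ii) Let $\alpha>R^{C/R}F_n(\Lambda/c)$. Among the binary instances with $n$ agents and $\ell$ dimensions, there is one with no $\alpha$-sUmax $c$ allocation and one with no $\alpha$-sEmax $c$ allocation.*

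### 4.1 Existence

A matching uses each item for only one list. When $\ell$ is much larger than $n$, many lists want an item to go to the same agent, and a random choice serves them together. The next lemma quantifies this for all prefixes at once, with no dependence on the lengths of the lists.

**Lemma 10.** *Consider a list system of load at most $d$, where $d\ge1$, in which every item has exactly $a$ tickets. Tickets that occur in no list are allowed. Let $1\le a'<a$ be an integer, $\lambda>0$, and $0<\eta\le1$. One can keep exactly $a'$ tickets of each item so that the kept set is $(\beta,\kappa)$-dense, where*
$$
\beta=\frac{\psi_{a'/a}(\lambda)-2\eta}{\lambda},\qquad \kappa=\frac{\ln(d/\eta^2)}{\lambda}.
$$
*The Moser–Tardos algorithm finds such a choice with at most $2m$ resamplings in expectation.*

A single application, with one ticket per item and agent, would pay for $\ln\ell+O(\ln n)$ rather than $\ln(\ell/n)$. To avoid this, we first split heavily used tickets. We then halve the number of tickets per item repeatedly, at little cost, until only $O(R^2)$ remain. A final application selects the owners.

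**Proposition 11.** *There is an absolute constant $C$ such that every list system with $n$ agents and load at most $2\ell$ has an $(\alpha,c-\alpha)$-dense allocation for $\alpha=R^{-C/R}F_n(\Lambda/c)$. It can be found in expected polynomial time.*

Theorem 9(i) follows by applying Proposition 11 to the lists of $\mathcal L_U$ and $\mathcal L_E$ together, and then Lemma 4.

### 4.2 Impossibility

For the converse, we need a small family of sets such that every small bundle meets one of them in few items. We allow bundles with multiplicities, so that items can be duplicated when $n$ is large. For a vector $z$, write $z(S)=\sum_{x\in S}z_x$.

**Lemma 12.** *There is an absolute constant $C_0$ with the following property. Let $b\ge2$ and $c\ge1$ be integers, let $\lambda>0$, and put $Z=\max\{b,c,\lambda,1/\lambda\}$. There are integers $r\ge0$ and $s,t\ge1$ with $(r+c)/s\le F_b(\lambda)$, and a family $\mathcal S$ of at most $Z^{C_0}e^{\lambda c}$ subsets of $[bt]$, each of size $s$, such that every $z\in\mathbb Z_{\ge0}^{bt}$ with $z([bt])\le t$ has $z(S)\le r$ for some $S\in\mathcal S$.*

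The family is chosen at random. To prove Theorem 9(ii), we create one dimension for each agent and each member of $\mathcal S$. We can therefore afford $\ell/n$ sets, which explains the appearance of $\ln(\ell/n)$.

### 4.3 Consequences

**Corollary 13.** *For $2\le n\le\ell$ and $c\ge1$, both thresholds are*
$$
\Theta\!\left(\frac{c}{n\,(c+\ln(\ell/n))}\right).
$$
*For fixed $c$ and $\ell/n\to\infty$, uniformly in $n\ge2$, both are*
$$
(1+o(1))\,\frac{c\,\ln\frac{n}{n-1}}{\ln(\ell/n)} .
$$

For $n=2$ and $c=1$, this is $(1+o(1))/\log_2\ell$, so Example 2 is asymptotically extremal.

The order $\ln R/R$ of the relative error in Theorem 9 cannot be reduced uniformly. To see this, take $n=2$ and $c=\lceil K\sqrt\ell\rceil$ for a sufficiently large constant $K$. By [9], two groups of size $\ell$ admit an allocation in which each member gets half of her total value after adding at most $c$ goods. Together with Corollary 8, this gives $\alpha_E(2,\ell,c)=1/2$. On the other hand, $F_2(\lambda)=\frac12-\frac1\lambda\ln\cosh\frac\lambda2$, so $F_2(\Lambda/c)=\frac12-\Theta(\ln R/R)$ as $\ell\to\infty$.

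## 5 Conclusion

A loss of one good suffices for the ratio $1/\ell$ under either welfare notion, and this ratio is the exact threshold when $n\ge\ell$. Once the dimensions outnumber the agents, further dimensions cost only a logarithmic factor. In that range, the utilitarian and egalitarian thresholds agree asymptotically as $c+\ln(\ell/n)\to\infty$, and asking for both guarantees together has asymptotically no cost.

Two questions are left open. The first is to find the exact thresholds when $\ell>n$ but $\ell/n$ and $c$ are bounded. The second is to obtain Theorem 9(i) by a deterministic polynomial-time algorithm.

## A Summary of Results

| Setting | Guarantee in [7] | This paper | Ref. |
|---|---|---|---|
| sEmax with ratio $1/\ell$ | Loss of $\ell$ goods | Loss of one good, which is optimal for $n,\ell\ge2$ | Thm. 6, Cor. 8 |
| $n\ge\ell$, $c\ge1$ | Ratio $1/\ell$ (for sEmax, if $c\ge\ell$) | Both thresholds equal $1/\ell$ | Cor. 8 |
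| $2\le n\le\ell$, $c\ge1$ | Ratio $1/\ell$ (for sEmax, if $c\ge\ell$) | Both thresholds are $F_n(\Lambda/c)\,R^{\pm O(1/R)}$ | Thm. 9 |
| $n=2$, $c=1$, $\ell\to\infty$ | Ratio $1/\ell$ for sUmax | Both thresholds are $(1+o(1))/\log_2\ell$ | Cor. 13 |

## B Omitted Proofs

### Proof of Lemma 3

Let
$$
q_b(x)=\psi_{1/b}'(x)=\frac{1}{1+(b-1)e^x}.
$$
Then $F_b(\lambda)=\int_0^1q_b(\lambda y)\,dy$ and $q_b'=-q_b(1-q_b)$.

(a) Since $-1\le(\ln q_b)'\le0$, we have $F_b(\lambda)\ge F_b(\lambda')\ge e^{-(\lambda'-\lambda)}F_b(\lambda)$. Since $\psi_{1/b}$ is increasing, for $\lambda>0$ we also have
$$
F_b(\lambda')\ge\frac{\lambda}{\lambda'}F_b(\lambda)\ge e^{-(\lambda'-\lambda)/\lambda}F_b(\lambda).
$$
Combine the two bounds using $\max\{1,\lambda\}\ge(1+\lambda)/2$.

(b) The case $\lambda=0$ is immediate. Otherwise, apply $y\le-\ln(1-y)\le y/(1-y)$ with $y=(1-e^{-\lambda})/b\le1/b$ to get the bounds on $F_b$. The lower bound on $h$ is equivalent to $1+\lambda\le e^\lambda$. The upper bound follows from $h(\lambda)\le\min\{1,1/\lambda\}$. ∎

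### Proof of Lemma 4

We begin with a standard summation by parts.

**Claim.** *Let $w_1\ge\dots\ge w_s\ge0$ and $x_1,\dots,x_s\in[0,1]$. Suppose that $I\subseteq[s]$ satisfies $|I\cap[j]|\ge x_1+\dots+x_j-c$ for all $j\in[s]$. Let $J$ consist of the first $c$ indices outside $I$, or all of them if there are fewer. Then $\sum_{j\in I\cup J}w_j\ge\sum_jx_jw_j$.*

Indeed,
$$
|(I\cup J)\cap[j]|=\min\{j,\,|I\cap[j]|+c\}\ge x_1+\dots+x_j .
$$
Multiply by $w_j-w_{j+1}\ge0$, where $w_{s+1}=0$, and sum over $j$. This proves the claim.

*Utilitarian lists.* For each dimension $k$, form one list containing all items in nonincreasing order of $u_k$. Label the ticket of item $g$ with an agent who attains $u_k(g)$. These lists form $\mathcal L_U$, whose load is at most $\ell$.

Let $\mathbf A$ be $(\alpha,c-\alpha)$-dense for $\mathcal L_U$, and fix $k$. Let $I$ be the set of positions in list $k$ whose items lie outside $D_k(\mathbf A)$. It contains every honored position, so $|I\cap[j]|\ge\alpha j-c$. Each item with position in $I$ contributes its full $u_k$-value to the welfare. The claim with all $x_j=\alpha$ gives $B\subseteq D_k(\mathbf A)$ with $|B|\le c$ and
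$$
\sum_iv_i(A_i)_k+u_k(B)\ge\alpha\,u_k(M)=\alpha\,\mathrm{Umax}_k .
$$

*Egalitarian lists.* Fix $k$. By linear programming, compute a fractional allocation $(x_{ig})$ that maximizes $\min_i\sum_gx_{ig}v_i(g)_k$. Its value is at least $\mathrm{Emax}_k$.

For each agent $i$, fix an order of $M$ by nonincreasing $v_i(\cdot)_k$. Let $X_j$ be her total share of the first $j$ items, with $X_0=0$. Associate her $j$th item with the interval $(X_{j-1},X_j]$, and give her the *slots* $(t-1,t]$ for $t=1,\dots,\lfloor X_m\rfloor$. Join each slot to each item whose interval overlaps it, with weight equal to the length of the overlap.

Every slot has total weight $1$. Every item has total weight at most $1$ over the slots of all agents. Hall's condition therefore holds, and we can match all slots to distinct adjacent items. Let $Y_{ik}$ be the set of items matched to the slots of agent $i$. For fixed $k$, these sets are disjoint.

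The first $\lfloor X_j\rfloor$ slots of agent $i$ are adjacent only to her first $j$ items. Hence at least $X_j-1$ of these items lie in $Y_{ik}$. The claim with $c=1$ gives a set $S_{ik}\supseteq Y_{ik}$ such that
$$
|S_{ik}\setminus Y_{ik}|\le1,\qquad v_i(S_{ik})_k\ge\sum_gx_{ig}v_i(g)_k\ge\mathrm{Emax}_k .
$$
The list of $(i,k)$ consists of the items of $Y_{ik}$ in the fixed order, all labeled with agent $i$. These lists form $\mathcal L_E$. An item occurs in at most one list per dimension, so the load is at most $\ell$.

Let $\mathbf A$ be $(\alpha,c-\alpha)$-dense for $\mathcal L_E$. The first $j$ items of $S_{ik}$ include the first $j-1$ items of $Y_{ik}$. So at least
$$
\alpha(j-1)-(c-\alpha)=\alpha j-c
$$
of them lie in $A_i$. Apply the claim to $S_{ik}$, with all $x_j=\alpha$ and with $I$ the set of positions of items in $A_i$. We obtain $B\subseteq S_{ik}\setminus A_i$ with $|B|\le c$ and
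$$
v_i(A_i)_k+v_i(B)_k\ge\alpha\,v_i(S_{ik})_k\ge\alpha\,\mathrm{Emax}_k .
$$
Since $v_i(B)_k\le u_k(B)$, the allocation is $\alpha$-sEmax $c$. ∎

### Proof of Lemma 5

Cut every list into consecutive blocks of $d$ tickets, ignoring an incomplete last block. Each block has $d$ distinct items, and each item occurs in at most $d$ blocks. By Hall's theorem, the blocks can be matched to distinct items occurring in them.

Give each matched item to the agent named on its ticket in the matched block. Allocate the other items arbitrarily. Among the first $j$ tickets of any list, at least $\lfloor j/d\rfloor\ge j/d-(1-1/d)$ are honored. ∎

### Proof of Lemma 7

Repeat pairs so that there are exactly $\ell$. For $g\in G$, set $v_i(g)_k=1$ if $i=i_k$ and $g\in S_k$, and $0$ otherwise. Then $\mathrm{Umax}_k=\sigma$ for all $k$. Every allocation has welfare at most $r$ in some dimension, and $c$ goods add at most $c$. Since $r+c<\alpha\sigma$, no allocation is $\alpha$-sUmax $c$.

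For the egalitarian instance, add a set $P_i$ of $\sigma$ new items for each agent $i$. Agent $i$ values these items at $1$ in every dimension $k$ with $i_k\ne i$. All other values of new items are $0$. Giving $S_k$ to $i_k$ and $P_i$ to each agent $i$ shows that $\mathrm{Emax}_k\ge\sigma$. The value of agent $i_k$ in dimension $k$ is still $|A_{i_k}\cap S_k|$, which is at most $r$ for some $k$. So no allocation is $\alpha$-sEmax $c$. ∎

### Proof of Corollary 8

The lower bound follows from Lemmas 4 and 5. For the upper bound we use the counting argument of [7]. Let $\nu=\min\{n,\ell\}$ and $|G|=\nu r$, and take the pairs $(k,G)$ for $k\in[\nu]$. One of the first $\nu$ agents receives at most $r$ items. Lemma 7 bounds both thresholds by $(r+c)/(\nu r)$, which tends to $1/\nu$ as $r\to\infty$.

For $c=0$, apply Lemma 7 with $G=\{g\}$, the pairs $(1,G)$ and $(2,G)$, and $r=0$. ∎

### Proof of Lemma 10

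We use the following result [11, Theorem 1.2]. Consider finitely many events determined by finitely many independent random variables. Let $\Gamma(E)$ be the set of other events that share a variable with $E$. Suppose that numbers $y(E)\in(0,1)$ satisfy
$$
\Pr[E]\le y(E)\prod_{E'\in\Gamma(E)}(1-y(E'))\qquad\text{for all }E.
$$
Then some outcome avoids all the events. Repeatedly resampling the variables of an occurring event finds one after at most $\sum_Ey(E)/(1-y(E))$ resamplings in expectation.

For each item independently, keep a uniformly random set of $a'$ of its tickets. Put $p=a'/a$. For a list $P$ and $1\le j\le|P|$, let $E_{P,j}$ be the event that fewer than $\beta j-\kappa$ of its first $j$ tickets are kept. These tickets have distinct items, so the number $X$ kept is binomial with parameters $j$ and $p$. Markov's inequality gives
$$
\Pr[E_{P,j}]\le e^{\lambda(\beta j-\kappa)}\,\mathbb E[e^{-\lambda X}]
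=e^{-\lambda\kappa}e^{j(\lambda\beta-\psi_p(\lambda))}
=\frac{\eta^2}{d}e^{-2\eta j}.
$$

Set $y(E_{P,j})=(\eta^2/d)e^{-\eta j}\in(0,1)$. An item $g$ occurs in at most $d$ lists, so
$$
\sum_{E\text{ involving }g}y(E)\le\eta^2\sum_{j\ge1}e^{-\eta j}=\frac{\eta^2}{e^\eta-1}\le1-e^{-\eta}. \tag{1}
$$
The last step uses $(e^\eta-1)(1-e^{-\eta})=4\sinh^2(\eta/2)\ge\eta^2$. By (1), the product of $1-y(E)$ over the events involving $g$ is at least $e^{-\eta}$. The event $E_{P,j}$ involves $j$ items, and hence
$$
y(E_{P,j})\prod_{E'\in\Gamma(E_{P,j})}(1-y(E'))\ge y(E_{P,j})\,e^{-\eta j}\ge\Pr[E_{P,j}].
$$
So all the events can be avoided. The condition for $j=0$ holds because $\kappa\ge0$.

Finally, (1) gives $1-y(E)\ge e^{-\eta}$ and $\sum_Ey(E)\le m(1-e^{-\eta})$. The expected number of resamplings is therefore at most $m(e^\eta-1)\le2m$. ∎

### Proof of Proposition 11

Let $R_0\ge6$ be an absolute constant, fixed in Step 3. If $R<R_0$, apply Lemma 5 with $d=2\ell$. It gives the ratio
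$$
\frac1{2\ell}=\frac{e^{-\Lambda}}{2n}\ge\frac{e^{-R_0}}2F_n(\Lambda/c).
$$
This suffices for large $C$, because $R^{-C/R}\le e^{-C/R_0}$. Assume from now on that $R\ge R_0$, and put $\rho=\lceil R\rceil$.

We use the following composition rule. Keep a $(\beta,\kappa)$-dense set of tickets, delete the other tickets from all lists, and then keep a set that is $(\tilde\beta,\tilde\kappa)$-dense for the shortened lists, where $\tilde\beta\ge0$. The survivors of an original prefix form a prefix of the shortened list. So, for the original lists, the final set is
$$
(\tilde\beta\beta,\ \tilde\beta\kappa+\tilde\kappa)\text{-dense}. \tag{2}
$$

**Step 1: Splitting tickets.** Let $\Delta=\lceil2\ell\rho/n\rceil$, so that $e^\Lambda\le\Delta\le3\rho e^\Lambda$. Suppose that the label $(g,i)$ occurs in $d_{gi}$ lists. Replace the tickets with this label by $\lceil d_{gi}/\Delta\rceil$ tickets with the same label, each used in at most $\Delta$ lists. This does not change which list positions an allocation honors. Since $\sum_id_{gi}\le2\ell$, every item now has at most $n'=\lfloor n+n/\rho\rfloor$ tickets.

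Let $T\ge0$ be the least integer with $n'/2^T\le2\rho^2$, and let $b=\lceil n'/2^T\rceil$. Add unused tickets, naming arbitrary agents, until each item has exactly $b2^T$ tickets. We have $2\le b\le2\rho^2$. If $T=0$, then $b=n'$. If $T\ge1$, then $b\ge n'/2^T>\rho^2$ and $b2^T\le n'(1+\rho^{-2})$. In both cases $b2^T\le n(1+2/\rho)$.

We claim that, for all $\lambda\ge0$,
$$
2^{-T}F_b(\lambda)\ge(1-3/\rho)F_n(\lambda). \tag{3}
$$
If $n<\rho$, then $T=0$ and $b=n$, so this is clear. If $n\ge\rho$, Lemma 3(b) gives
$$
2^{-T}F_b(\lambda)\ge\frac{h(\lambda)}{b2^T}\ge\frac{n-1}{n(1+2/\rho)}F_n(\lambda)\ge(1-3/\rho)F_n(\lambda).
$$

From now on, whenever each item has $a$ remaining tickets, the shortened lists have load at most $a\Delta$.

**Step 2: Halving.** For $t=T,T-1,\dots,1$, reduce the number of tickets per item from $b2^t$ to $b2^{t-1}$. To do so, put $\varepsilon_t=2^{-t/2}/\rho$ and apply Lemma 10 with
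$$
d=b2^t\Delta,\qquad\lambda=\varepsilon_t,\qquad\eta=\varepsilon_t^2/8 .
$$
We have $\psi_{1/2}(\lambda)=\lambda/2-\ln\cosh(\lambda/2)\ge\lambda/2-\lambda^2/8$. Thus the kept set is $(\beta_t,\kappa_t)$-dense for the current lists, where
$$
\beta_t=\frac{1-\varepsilon_t}2,\qquad
\kappa_t=\rho\,2^{t/2}\ln\!\big(64\,b\Delta\rho^4\,2^{3t}\big)=O\big(\rho\,2^{t/2}(\rho+t)\big).
$$
The last estimate uses $b\le2\rho^2$, $\Delta\le3\rho e^\Lambda$, and $\Lambda\le\rho$.

By (2), the tickets surviving all halvings form a $(\beta',\kappa')$-dense set for the original lists, with
$$
\beta'=\prod_{t=1}^T\beta_t\ge2^{-T}(1-3/\rho),\qquad
\kappa'=\sum_{t=1}^T2^{-(t-1)}\kappa_t=O(\rho^2).
$$
Here we used $\beta_t\le1/2$ and $\sum_t\varepsilon_t\le3/\rho$. If $T=0$, then $\kappa'=0$, and otherwise $b>\rho^2$. Hence
$$
\kappa'\le C_1b \tag{4}
$$
for an absolute constant $C_1$ that does not depend on $R_0$.

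**Step 3: Choosing the owners.** Let $C_2=4(C_1+1)$, and fix $R_0=\max\{6,2C_2\}$. Put
$$
\kappa_0=c\,(1-C_2/\rho),\qquad H=\ln(b\Delta\rho^{10}),\qquad\lambda=H/\kappa_0 .
$$
Then $\Lambda+3\le H\le\Lambda+O(\ln\rho)$. Since $c\le\rho\le c+\Lambda+3$, we get $\lambda\ge1/\rho$ and $1+\lambda\ge\rho/c$. Lemma 3(b) now yields
$$
F_b(\lambda)\le\frac{4}{b(1+\lambda)}\le\frac{4c}{b\rho},\qquad
\psi_{1/b}(\lambda)\ge\frac{\lambda}{b(1+\lambda)}\ge\frac1{4\rho^3}. \tag{5}
$$

Apply Lemma 10 with $a=b$, $a'=1$, $d=b\Delta$, $\eta=\rho^{-5}$, and this $\lambda$. The kept set is $(\beta_0,\kappa_0)$-dense for the current lists, where $\beta_0=F_b(\lambda)-2\eta/\lambda$. By (5),
$$
F_b(\lambda)\ge\beta_0\ge(1-8/\rho^2)F_b(\lambda)\ge(1-3/\rho)F_b(\lambda).
$$
Give each item to the agent on its only remaining ticket. By (2), this allocation is $(\alpha',\beta_0\kappa'+\kappa_0)$-dense with $\alpha'=\beta_0\beta'\le\beta_0$. By (4) and (5),
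$$
\beta_0\kappa'+\kappa_0+\alpha'\le\kappa_0+\frac{4c}{b\rho}(C_1b+1)\le\kappa_0+\frac{C_2c}{\rho}=c .
$$
The allocation is therefore $(\alpha',c-\alpha')$-dense.

**Step 4: Estimating the ratio.** The bounds on $\beta_0$ and $\beta'$, together with (3), give
$$
\alpha'\ge(1-3/\rho)^3F_n(\lambda).
$$
Since $\Lambda\le\rho$ and $C_2/\rho\le1/2$, we have
$$
0\le\lambda c-\Lambda=\frac{H}{1-C_2/\rho}-\Lambda=O(\ln\rho).
$$
By Lemma 3(a) and $c+\Lambda\ge R/3$,
$$
F_n(\lambda)\ge F_n(\Lambda/c)\exp\!\left(-\frac{2(\lambda c-\Lambda)}{c+\Lambda}\right)\ge F_n(\Lambda/c)\,e^{-O(\ln R/R)}.
$$
Hence $\alpha'\ge R^{-C/R}F_n(\Lambda/c)$ for a sufficiently large absolute constant $C$.

**Running time.** Each item has at most $2n$ tickets, and Lemma 10 is applied $T+1=O(\log n)$ times. Each application has one event per list position and takes at most $2m$ resamplings in expectation. To test events in rational arithmetic, round each density parameter $\beta$ down and each $\kappa$ up, with relative error at most $(n\rho)^{-2}$. This only shrinks the bad events, and its total effect is absorbed by increasing $C_1$, $C_2$, and $C$. ∎

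### Proof of Lemma 12

Write $p=1/b$, $F=F_b(\lambda)$, $\psi=\lambda F$, and $q=q_b(\lambda)$, with $q_b$ as in the proof of Lemma 3. Then $0<q<F\le p\le1/2$. Define
$$
r=\left\lfloor\frac{qc}{F-q}\right\rfloor,\qquad s=\left\lceil\frac{r+c}{F}\right\rceil,\qquad t=2s^2 .
$$
Clearly $(r+c)/s\le F$, and in particular $r<s$. Also,
$$
\frac{q(r+c)}F-r=\frac{F-q}{F}\left(\frac{qc}{F-q}-r\right)\in[0,1),
$$
which implies
$$
0\le qs-r<2. \tag{6}
$$

*The size of $s$.* For $0\le x\le1$ we have $q_b(x)\ge1/(eb)$ and $1-q_b(x)\ge1/2$. Integration by parts gives
$$
\lambda(F-q)=\int_0^\lambda x\,q_b(x)(1-q_b(x))\,dx\ge\frac{\min\{\lambda,1\}^2}{4eb}.
$$
Thus $F-q\ge1/(11Z^2)$. Since $r+c\le cF/(F-q)$, we conclude that
$$
s\le\frac{c}{F-q}+1\le12Z^3 .
$$

*A binomial estimate.* Let $P=\binom sr p^r(1-p)^{s-r}$. The identities $p=qe^{\lambda-\psi}$ and $1-p=(1-q)e^{-\psi}$ give
$$
P=\binom sr q^r(1-q)^{s-r}\,e^{-\lambda(sF-r)} .
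$$
By the choice of $s$, we have $\lambda(sF-r)\le\lambda c+\psi\le\lambda c+\ln2$.

Put $x=r/s$ and $\mathrm{kl}(x\|q)=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q}$, where $0\ln0=0$. Since $r$ is a mode of the binomial distribution with parameters $s$ and $x$, it has probability at least $1/(s+1)$ under that distribution. Hence
$$
\binom sr q^r(1-q)^{s-r}\ge\frac{e^{-s\,\mathrm{kl}(x\|q)}}{s+1}.
$$
From $\ln y\le y-1$ and (6),
$$
s\,\mathrm{kl}(x\|q)\le\frac{(qs-r)^2}{qs(1-q)}\le\frac{qs-r}{1-q}\le4 .
$$
Altogether, $P\ge e^{-\lambda c-5}/(s+1)$.

*One random set.* Fix $z\in\mathbb Z_{\ge0}^{bt}$ with $z([bt])\le t$. Choose a set $W\subseteq[bt]$ of size $t$ that contains the support of $z$. Let $S$ be a uniformly random $s$-subset of $[bt]$. Writing $(y)_j$ for the falling factorial,
$$
\Pr[|S\cap W|=r]=\binom sr\frac{(t)_r\,((b-1)t)_{s-r}}{(bt)_s}\ge P\left(1-\frac st\right)^s\ge\frac P2 .
$$
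Conditioned on this event, $S\cap W$ is a uniformly random $r$-subset of $W$, so $z(S)$ has expectation at most $r$. Since $z(S)$ is a nonnegative integer, Markov's inequality shows that $z(S)\le r$ with conditional probability at least $1/(r+1)\ge1/s$. Therefore
$$
\Pr[z(S)\le r]\ge\pi:=\frac{e^{-\lambda c-5}}{2s(s+1)} .
$$

*The family.* There are at most $(bt+1)^t$ vectors $z$. Draw $K=\lfloor t\ln(bt+1)/\pi\rfloor+1$ sets independently. The probability that some $z$ has $z(S)>r$ for all drawn sets is at most $(bt+1)^te^{-\pi K}<1$. So a suitable family of at most $K$ sets exists. Since $s\le12Z^3$, $t=2s^2$, and $2\le b\le Z$, we have $K\le Z^{C_0}e^{\lambda c}$ for an absolute constant $C_0$. ∎

### Proof of Theorem 9(ii)

Put $\rho=\lceil R\rceil$ and $\delta=2C_0\ln\rho+1$. We first find $\lambda\ge0$ with $0\le\Lambda-\lambda c\le\delta$ such that, for each welfare notion, binary instances rule out every
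$$
\alpha>(1-1/\rho)^{-2}F_n(\lambda). \tag{7}
$$

If $\Lambda\le\delta$, take $\lambda=0$ and use Corollary 8, since $F_n(0)=1/n$.

Otherwise, take $\lambda=(\Lambda-2C_0\ln\rho)/c$, so that $1/\rho\le\lambda\le\rho$. Define
$$
(b,w)=\begin{cases}(n,1)&\text{if }n\le\rho^2,\\ (\rho,\lfloor n/\rho\rfloor)&\text{if }n>\rho^2.\end{cases}
$$
Apply Lemma 12 to $b$, $c$, and $\lambda$. Since $Z\le\rho^2$, it gives $r,s,t$ and a family $\mathcal S$ with
$$
|\mathcal S|\le\rho^{2C_0}e^{\lambda c}=\ell/n .
$$

Let $G=[bt]\times[w]$, and take the pairs $(i,S\times[w])$ for all $i\in N$ and $S\in\mathcal S$. There are at most $\ell$ pairs. Since $|G|\le nt$, every allocation gives some agent $i$ at most $t$ items. Let $z_x$ be the number of her items with first coordinate $x$. By Lemma 12, some $S\in\mathcal S$ satisfies $|A_i\cap(S\times[w])|=z(S)\le r$. Lemma 7 therefore rules out every $\alpha>(r+c)/(sw)$, and hence every $\alpha>F_b(\lambda)/w$.

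If $n\le\rho^2$, then $F_b(\lambda)/w=F_n(\lambda)$. If $n>\rho^2$, then $w\ge(n/\rho)(1-1/\rho)$, and Lemma 3(b) gives
$$
\frac{F_b(\lambda)}{w}\le\frac{h(\lambda)}{(\rho-1)w}\le\frac{h(\lambda)}{n(1-1/\rho)^2}\le(1-1/\rho)^{-2}F_n(\lambda).
$$
This establishes the assertion about (7) in all cases.

Finally, Lemma 3(a) gives
$$
F_n(\lambda)\le F_n(\Lambda/c)\exp\!\left(\frac{2\delta}{c+\lambda c}\right).
$$
We have $\delta=O(\ln R)$ and $c+\lambda c\ge\max\{1,R-2-\delta\}=\Omega(R)$. So the right-hand side of (7) is at most $R^{C/R}F_n(\Lambda/c)$ for a sufficiently large absolute constant $C$. ∎

### Proof of Corollary 13

By Lemma 3(b), $F_n(\Lambda/c)$ lies between $c/(n(c+\Lambda))$ and four times this quantity. Also, $R^{C/R}$ is bounded by an absolute constant. Theorem 9 gives the first statement.

For the second, put $\lambda=\Lambda/c$, which tends to infinity. Then
$$
0\le\ln\frac n{n-1}-\psi_{1/n}(\lambda)=\ln\!\left(1+\frac{e^{-\lambda}}{n-1}\right)\le\frac{e^{-\lambda}}{n-1}\le2e^{-\lambda}\ln\frac n{n-1}.
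$$
Thus $F_n(\Lambda/c)=(1+o(1))\frac c\Lambda\ln\frac n{n-1}$, uniformly in $n\ge2$. Since $R^{C/R}\to1$, Theorem 9 completes the proof. ∎
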